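\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\Rb}{\bar R_{T_1}}
\newcommand{\xb}{\bar\xi_{T_1}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf An Elementary Proof of the Asymptotic Optimality of Distributional Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional synthetic control (DSC) of Gunsilius (2023) estimates a counterfactual quantile function by averaging those of the control units. The main theorem of Zhang, Zhang and Zhang (2024) states that it is asymptotically as good as the best such average. Their argument rests on a central limit theorem for mixing arrays. We give an elementary proof from the product rule and one variance bound, and drop their non-degeneracy condition. For independent or $\phi$-mixing draws, we obtain the theorem as stated. For $\alpha$-mixing draws, we obtain it as stated when the pre-treatment risk stays away from zero, and in general under the moment condition that accompanies the central limit theorem they use. A counterexample shows that the $\alpha$-mixing statement is false without some such qualification.
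\end{abstract}

\section{Introduction}

Policy interventions often affect an aggregate unit, such as a state, within which many individuals are observed. The synthetic control method of \citet{AG} and \citet{ADH} predicts the untreated outcome of that unit by a weighted average of control units. The distributional synthetic control (DSC) of \citet{Gun} averages quantile functions instead, and so estimates a treatment effect at every quantile. Its weights are computed by least squares at $M$ randomly drawn quantile levels.

\citet{ZZZ}, henceforth ZZZ, justify these weights when no average fits the treated unit exactly. Their Theorem 1 says that the post-treatment risk of the DSC estimator, divided by the smallest attainable risk, tends to one as $M\to\infty$. The number $J$ of controls may grow and the draws may be dependent. Their proof passes through a model-averaging lemma of \citet{Gao}, a theorem on functions of mixing sequences, and a central limit theorem for mixing arrays \citep[Theorems 3.49 and 5.20]{White}.

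In this paper we give a proof that uses no limit theorem. First, we observe that a product of two quantile functions is a function of the first plus a function of the second. The error in the loss therefore splits into averages that each depend on the sequence of a single unit, which is the sequence ZZZ assume to be mixing. Second, we bound the variances of these averages directly. The only outside results needed are the two textbook covariance inequalities for a pair of random variables. The argument also gives a finite-sample bound in which the sampling error is of order $M^{-1/2}J$ rather than $M^{-1/2}J^2$. Finally, we show that the $\alpha$-mixing case of the theorem needs a qualification which the printed statement omits.

The convexity reduction and the expansion of the squared loss are as in ZZZ, who build on the analysis of the classical method by \citet{ZWZ}. The comparison in our first step is the standard one for empirical risk minimization. The splitting of products is integration by parts, in the form familiar from the equality case of Young's inequality. The doubling argument for variances is due to \citet{Ibr}; see also \citet{Bra} and \citet{Pel}. Related estimators have recently been studied by \citet{OK} and \citet{Wied}, but we know of no other proof of the theorem of ZZZ.

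Section 2 recalls the estimator, and Section 3 states the assumptions and the theorem. Section 4 examines the assumptions and Section 5 concludes. The theorem is proved in Appendix A. Appendix B contains the counterexample, on which that proof does not depend.

\section{The DSC method of Gunsilius (2023)}

Unit $1$ is treated and units $2,\dots,J+1$ are controls. The pre-treatment and post-treatment periods form sets $\mathcal T_0$ and $\mathcal T_1$ of sizes $T_0$ and $T_1$. In period $t$ we have $n_j$ observations on unit $j$, whose outcome has quantile function $F^{-1}_{Y_{jt}}$. Their empirical quantile function, denoted by $Q_{jt}$, is a nondecreasing, left-continuous step function on $(0,1)$.

Let $V_1,\dots,V_M$ be uniform on $(0,1)$ and possibly dependent, where $M=Cn$ for a constant $C$ and $n=\min_j n_j$. As in ZZZ, the observations are held fixed, so that $\E$ and $\Pr$ refer to the draws. For $\w$ in the simplex $\cH=\{(w_2,\dots,w_{J+1})^\top\in[0,1]^J:\sum_j w_j=1\}$ and $t\in\mathcal T_0$, the loss and the risk are
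\[
L_t(\w)=\frac1M\sum_{m=1}^M\Big(\sum_{j=2}^{J+1}w_jQ_{jt}(V_m)-Q_{1t}(V_m)\Big)^2,
\qquad R_t(\w)=\E L_t(\w).
\]
Let $\wh_t$ be any measurable minimizer of $L_t$ over $\cH$. The DSC weight is $\wh=\sum_{t\in\mathcal T_0}\lambda_t\wh_t$, where the given numbers $\lambda_t\ge0$ sum to one.

\section{Assumptions and main results}

All limits are taken as $M\to\infty$. With $F^{-1}_{Y_{1t,N}}$ the quantile function of unit $1$ in the absence of treatment, the post-treatment risk is
\[
\Rb(\w)=\frac1{T_1}\sum_{t\in\mathcal T_1}\int_0^1\Big(\sum_{j=2}^{J+1}w_jF^{-1}_{Y_{jt}}(q)-F^{-1}_{Y_{1t,N}}(q)\Big)^2dq .
\]
Put $\xi_t=\inf_{\cH}R_t$, $\xb=\inf_{\cH}\Rb$ and $\delta_t=\sup_{\cH}|R_t-\Rb|$.

The mixing coefficients $\alpha(d)$ and $\phi(d)$ of a sequence are the suprema of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ and $|\Pr(B\mid A)-\Pr(B)|$, respectively. Here $A$ has positive probability and is determined by the terms up to some index $m$, and $B$ is determined by the terms from $m+d$ on. Coefficients have \emph{size} $-a$ if they are $O(d^{-a-\eta})$ for some $\eta>0$. Because the sequences below change with $M$, this bound is understood to be uniform in $j$ and $M$. The following are the assumptions of ZZZ, which we need only for $t\in\mathcal T_0$.

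\begin{assumption}
$\xi_t^{-1}M^{-1/2}J^2=o(1)$.
\end{assumption}

\begin{assumption}
$\delta_t=O(n^{-1/2}J^2)+o(\xi_t)$.
\end{assumption}

\begin{assumption}
For each $j$, the sequence $\{Q_{jt}(V_m)\}_m$ is $\phi$-mixing of size $-r/(2r-1)$ with $r\ge2$, or $\alpha$-mixing of size $-r/(r-2)$ with $r>2$.
\end{assumption}

\begin{assumption}
(i) $\E\,Q_{jt}(V_m)^4\le C_1<\infty$ for all $j$ and $m$.

(ii) With $e_{jt}=Q_{jt}-Q_{1t}$, we have $\operatorname{var}\{M^{-1/2}\sum_m e_{it}(V_m)e_{jt}(V_m)\}\ge C_2>0$ for all $i,j\ge2$ and all large $M$.
\end{assumption}

\begin{theorem}\label{th}
Let $T_0$ be fixed, and let Assumptions 1--3 and 4(i) hold. If the $\alpha$-mixing alternative of Assumption 3 is used, suppose also that either
\begin{itemize}
\item[(a)] $\E|Q_{jt}(V_m)|^{2r}$ is bounded uniformly in $j$, $M$ and $t\in\mathcal T_0$, or
\item[(b)] $\xi_t^{-1}M^{-1/4}J=o(1)$ for $t\in\mathcal T_0$.
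\end{itemize}
Then, for any choice of the $\lambda_t$,
\begin{equation}\label{opt}
\frac{\Rb(\wh)}{\inf_{\w\in\cH}\Rb(\w)}\longrightarrow1
\quad\text{in mean, and hence in probability.}
\end{equation}
\end{theorem}

Under $\phi$-mixing or (a), the proof gives the finite-sample inequality
\[
0\le\E\Rb(\wh)-\xb\le KM^{-1/2}J+2\sum_{t\in\mathcal T_0}\lambda_t\delta_t .
\]
Here and below, $K$ denotes constants that depend only on the moment and mixing bounds. The first term on the right is the cost of using finitely many draws. The second is the cost of carrying weights from the observed pre-treatment distributions to the post-treatment ones.

\section{Discussion of the assumptions}

Assumptions 1 and 2 make these two costs negligible relative to the best risk. Assumption 4(ii) is used by ZZZ to normalize a central limit theorem, and has no role here.

Assumption 3 concerns one unit at a time. ZZZ deduce from it that the products $e_{it}(V_m)e_{jt}(V_m)$ are mixing, a deduction that calls for joint mixing of the units. The product rule lets us use the assumption as written. In the $\phi$-mixing case, any polynomial rate of decay suffices.

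Conditions (a) and (b) are not in the printed theorem. Condition (b) follows from Assumption 1 whenever $\xi_t$ is bounded away from zero, since
\[
\xi_t^{-1}M^{-1/4}J=\xi_t^{-1/2}\big(\xi_t^{-1}M^{-1/2}J^2\big)^{1/2}.
\]
Condition (a) supplies the moments that the proof of ZZZ uses implicitly. The central limit theorem they cite pairs the size $-r/(r-2)$ with bounded $r$th moments of the summands, and their summands are quadratic in the outcomes. No proof can dispense with both conditions, however fast the polynomial mixing rate.

\begin{proposition}\label{counter}
There are a fixed list of outcome distributions, a stationary sequence of uniform draws with $\alpha(d)\le2^{1-d}$, and data sets with $M=n\to\infty$ and $J\to\infty$, such that Assumptions 1--4 hold in every period but $\Pr\{\Rb(\wh)/\xb>3/2\}\to1$.
\end{proposition}

In this example, extreme draws come in long runs. The draws then miss a tail that $M$ independent draws would visit many times, and a control that is poor only in that tail appears to fit perfectly. Processes that linger at extreme values are a known source of counterexamples under $\alpha$-mixing; see \citet{DMR}.

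\section{Conclusion}

The asymptotic optimality of the DSC estimator follows from convexity, the product rule and a variance bound. Fourth moments suffice for independent and $\phi$-mixing draws. For $\alpha$-mixing draws they suffice when the pre-treatment risk is not too small, but not throughout the range allowed by Assumption 1. Moments of order $2r$ cover that whole range.

\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Proof and further discussion of Theorem 1}

We write $\|\cdot\|_p$ for the $L^p$ norm. If $X$ is determined by the terms of a sequence up to index $m$, and $X'$ by the terms from $m+d$ on, then for $r>2$
\begin{equation}\label{cov}
\begin{split}
|\operatorname{cov}(X,X')|&\le8\,\alpha(d)^{1-2/r}\|X\|_r\|X'\|_r,\\
|\operatorname{cov}(X,X')|&\le2\,\phi(d)^{1/2}\|X\|_2\|X'\|_2 .
\end{split}
\end{equation}
These are the inequalities of Davydov and Ibragimov \citep[Appendix III]{HH}.

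\subsection{Proof of Theorem 1}

\paragraph{Step 1: Comparison.}
Let $D_t=\sup_{\cH}|L_t-R_t|$. For every $\w\in\cH$,
\[
\Rb(\wh_t)\le L_t(\wh_t)+D_t+\delta_t\le L_t(\w)+D_t+\delta_t\le\Rb(\w)+2(D_t+\delta_t).
\]
Since $\Rb$ is convex, it follows that
\[
0\le\Rb(\wh)-\xb\le2\sum_{t\in\mathcal T_0}\lambda_t(D_t+\delta_t).
\]
Assumptions 1 and 2 and $M=Cn$ give $\delta_t=o(\xi_t)$. As $|\xb-\xi_t|\le\delta_t$, we also have $\xb/\xi_t\to1$. It thus suffices to show that $\E D_t=o(\xi_t)$. We fix $t$ and write $Q_j=Q_{jt}$.

\paragraph{Step 2: The product rule.}
For $1\le i,j\le J+1$, define
\[
G_{ij}(q)=\int_{1/2}^q\frac{Q_j(s)+Q_j(s+)}2\,dQ_i(s).
\]
This is a finite sum over the jumps of $Q_i$ in $[1/2,q)$, or minus the sum over $[q,1/2)$ if $q<1/2$. Comparing jumps shows that
\[
Q_iQ_j=G_{ij}+G_{ji}+Q_i(1/2)Q_j(1/2).
\]
If $q<q'$ and $Q_i(q)=Q_i(q')$, then the monotone function $Q_i$ has no jump in $[q,q')$, so $G_{ij}(q)=G_{ij}(q')$. Hence \emph{$G_{ij}(V_m)$ is a function of $Q_i(V_m)$ alone}, and it inherits the mixing bound of unit $i$.

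Monotonicity also gives $|G_{ij}|\le B_iB_j$, where $B_j=|Q_j|+|Q_j(1/2)|$. Moreover $\|B_j\|_p\le3\|Q_j\|_p$ for $p\ge1$, because $|Q_j|\ge|Q_j(1/2)|$ on one half of $(0,1)$. So $\|G_{ij}\|_2\le K$ by Assumption 4(i), and $\|G_{ij}\|_r\le K$ under (a).

Let $S_{ij}=M^{-1}\sum_m\{G_{ij}(V_m)-\E G_{ij}(V_m)\}$, and set $w_1=-1$, so that $\sum_{j=1}^{J+1}|w_j|=2$. Expanding the square gives $L_t(\w)-R_t(\w)=2\sum_{i,j}w_iw_jS_{ij}$. Therefore
\begin{equation}\label{max}
\E D_t\le8\,\E\max_{i,j}|S_{ij}|\le8\Big(\sum_{i,j}\E S_{ij}^2\Big)^{1/2}.
\end{equation}

\paragraph{Step 3: The variance bound.}
We claim that $\E S_{ij}^2\le K/M$ under $\phi$-mixing or (a). For independent draws this is immediate. In general, let $X_m=G_{ij}(V_m)-\E G_{ij}(V_m)$. If unit $i$ is $\alpha$-mixing and (a) holds, then \eqref{cov} gives
\[
\E S_{ij}^2\le\frac KM\Big(1+\sum_{d\ge1}\alpha(d)^{1-2/r}\Big),
\]
and the series is bounded by Assumption 3.

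If unit $i$ is $\phi$-mixing, let $\sigma_k$ be the largest $L^2$ norm of a sum of at most $2^k$ consecutive $X_m$. Then $\sigma_0\le K$. Put $d_k=\lceil2^{k/4}\rceil$ and $\rho_k=\phi(d_k)^{1/2}$. Split a sum of at most $2^{k+1}$ consecutive terms into the first $2^k$, the next $d_k$ and the rest, stopping when the terms run out. By \eqref{cov}, the two outer pieces have covariance at most $2\rho_k\sigma_k^2$, so
\[
\sigma_{k+1}\le(2+4\rho_k)^{1/2}\sigma_k+d_k\sigma_0\le\sqrt2\,(1+\rho_k)\sigma_k+d_k\sigma_0 .
\]
Both $\rho_k$ and $2^{-k/2}d_k$ decay geometrically. Dividing by $2^{(k+1)/2}$ and iterating, we get
\[
2^{-k/2}\sigma_k\le\sigma_0\Big(1+\sum_{l\ge0}2^{-l/2}d_l\Big)\prod_{l\ge0}(1+\rho_l)\le K .
\]
Taking $M\le2^k<2M$ proves the claim. By \eqref{max},
\begin{equation}\label{D}
\E D_t\le KM^{-1/2}J,
\end{equation}
which is $o(\xi_t)$ by Assumption 1.

\paragraph{Case (b).}
Clip each $G_{ij}$ to $[-\tau,\tau]$. The result is still a function of $Q_i$. By Step 3, applied after dividing by $\tau$, the clipped functions contribute at most $K\tau M^{-1/2}J$ to $\E\max_{i,j}|S_{ij}|$. Every remainder is bounded in absolute value by $G_{ij}^2/\tau\le\sum_lB_l^4/\tau$, so the remainders contribute at most $KJ/\tau$. With $\tau=M^{1/4}$, we obtain $\E D_t\le KM^{-1/4}J=o(\xi_t)$. \qed

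\subsection{Further discussion of the proof}

If the units are jointly mixing, as they are when $\{V_m\}$ itself is mixing, even the product rule can be skipped. Step 3 then applies directly to the products $e_{it}(V_m)e_{jt}(V_m)$, and (a) is needed only for the differences $e_{jt}$.

The weight convergence rate in Theorem 2 of ZZZ also follows from Assumption 2 whenever \eqref{D} holds. Suppose, as they do, that the matrix $(\int_0^1Q_{it}Q_{jt})_{i,j\ge2}$ has smallest eigenvalue at least $\kappa>0$, and let $\w^{\rm opt}$ minimize $\Rb$ over $\cH$. The triangle inequality in $L^2$ gives
\[
\kappa^{1/2}\|\wh_t-\w^{\rm opt}\|\le R_t(\wh_t)^{1/2}+R_t(\w^{\rm opt})^{1/2}\le(\xi_t+2D_t)^{1/2}+(\xb+\delta_t)^{1/2}.
\]
Averaging over $t$ yields $\|\wh-\w^{\rm opt}\|=O_p\{(\sum_t\lambda_t\xi_t)^{1/2}+\xb^{1/2}+M^{-1/4}J\}$.

\section{Proof of Proposition 1}

\paragraph{The draws.}
Let $U_s$, $s\in\mathbb Z$, be independent with $\Pr(U_s>x)=2^{-x}$ for $x\ge0$, and put
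\[
Z_m=\max\{U_s:s\le m\le s+U_s\}.
\]
The set is nonempty and almost surely finite. The sequence $\{Z_m\}$ is stationary with a continuous distribution function $H$, so $V_m=H(Z_m)$ is uniform. The $Z_m$ with $m\le0$ depend only on $\{U_s\}_{s\le0}$. Deleting those $U_s$ changes no $Z_m$ with $m\ge d$, except on an event of probability at most $\sum_{s\le0}2^{s-d}=2^{1-d}$. Hence $\alpha(d)\le2^{1-d}$, and Assumption 3 holds for every $r>2$.

For $k\ge1$, set
\[
\ell_k=4^k,\qquad p_k=\ell_k2^{-\ell_k-1},\qquad\varepsilon_k=p_k^{1/4},\qquad M_k=2^{\ell_k-k}.
\]
Then $p_1=1/8$ and $M_kp_k=2^{k-1}$. Since $\Pr(Z_0>\ell_k)\ge1-(1-2^{-\ell_k})^{\ell_k}\ge p_k$, the inequality $V_m>1-p_k$ forces $Z_m>\ell_k$. Consequently
\begin{equation}\label{miss}
\Pr\Big(\max_{1\le m\le M_k}V_m>1-p_k\Big)\le\Pr(Z_0>\ell_k)+M_k2^{-\ell_k}\to0 .
\end{equation}

\paragraph{The units.}
Take $T_0=T_1=1$, with the same distributions in both periods. Let $b$ be the indicator of $(1/2,1)$, and let $g_i$ be $\varepsilon_i^{-1}$ times the indicator of $(1-p_i,1)$. The treated unit has quantile function $b$. At stage $k$, take $M=n=M_k$ and the $J=2k+1$ controls with quantile functions
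\[
0,\qquad2b+g_i,\qquad2b+\varepsilon_i(1-b)\qquad(i=1,\dots,k).
\]
All atoms have masses that are multiples of $1/M_k$, so we may take data sets whose empirical distributions are exactly these. Then $R_1=\Rb$, and Assumption 2 holds. Assumption 4(i) holds with $C_1=3^4$.

Up to sign, each product $e_{it}e_{jt}$ is nondecreasing, at most $\varepsilon_1^2$ on $(0,1/2]$ and at least $1$ on $(1/2,1)$. Its variance is therefore at least $(1-\varepsilon_1^2)^2/4$. Each $V_m$ is nondecreasing in every $U_s$, and bounded nondecreasing functions of independent variables have nonnegative covariance \citep{Har,EPW}. This gives Assumption 4(ii).

Denote the weights of the three kinds of controls by $z$, $u_i$ and $v_i$. The synthetic quantile function minus $b$ equals $(1-2z)b+h$, where
\[
h=\sum_{i=1}^k\{u_ig_i+v_i\varepsilon_i(1-b)\},\qquad
\|h\|_2^2\ge\sum_{i=1}^k(u_i^2+v_i^2/2)\,\varepsilon_i^2 .
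\]
As $h$ vanishes on $(1/2,7/8]$, we have $R_1\ge\frac38(1-2z)^2$. The triangle inequality then gives $\|h\|_2\le3R_1^{1/2}$. Either $z>3/4$, or some $u_i$ or $v_i$ is at least $1/(8k)$. Thus $\xi_1\ge c\,\varepsilon_k^2/k^2$ for an absolute constant $c>0$, and $\xi_1^{-1}M^{-1/2}J^2=O(k^42^{-k/2})$. This verifies Assumption 1.

\paragraph{Failure of optimality.}
With probability tending to one, no draw exceeds $1-p_k$, by \eqref{miss}, while both $(0,1/2]$ and $(1/2,7/8]$ contain a draw, by \eqref{cov} and Chebyshev's inequality. On this event the weight $z=u_k=1/2$ has zero loss, so every minimizer has zero residual at every draw. The first interval forces all $v_i=0$, and the second forces $z=1/2$. Hence $\sum_iu_i=1/2$, and by the Cauchy--Schwarz inequality
\[
\Rb(\wh)\ge\sum_{i=1}^ku_i^2\varepsilon_i^2\ge\frac14\Big(\sum_{i=1}^k\varepsilon_i^{-2}\Big)^{-1}=\Big(\frac14-o(1)\Big)\varepsilon_k^2 .
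\]
The weight $z=v_k=1/2$ has risk $\varepsilon_k^2/8$. On the same event, the ratio in \eqref{opt} is therefore at least $2-o(1)$. \qed

\begin{thebibliography}{99}

\bibitem[Abadie et al.(2010)]{ADH}
Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. \emph{Journal of the American Statistical Association}, 105, 493--505.

\bibitem[Abadie and Gardeazabal(2003)]{AG}
Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: A case study of the Basque Country. \emph{American Economic Review}, 93, 113--132.

\bibitem[Bradley(1981)]{Bra}
Bradley, R. C. (1981). A sufficient condition for linear growth of variances in a stationary random sequence. \emph{Proceedings of the American Mathematical Society}, 83, 586--589.

\bibitem[Doukhan et al.(1994)]{DMR}
Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 30, 63--82.

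\bibitem[Esary et al.(1967)]{EPW}
Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Annals of Mathematical Statistics}, 38, 1466--1474.

\bibitem[Gao et al.(2019)]{Gao}
Gao, Y., Zhang, X., Wang, S., Chong, T. T.-L. and Zou, G. (2019). Frequentist model averaging for threshold models. \emph{Annals of the Institute of Statistical Mathematics}, 71, 275--306.

\bibitem[Gunsilius(2023)]{Gun}
Gunsilius, F. F. (2023). Distributional synthetic controls. \emph{Econometrica}, 91, 1105--1117.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Harris(1960)]{Har}
Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 13--20.

\bibitem[Ibragimov(1975)]{Ibr}
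Ibragimov, I. A. (1975). A remark on the central limit theorem for dependent random variables. \emph{Teoriya Veroyatnostei i ee Primeneniya}, 20, 134--140.

\bibitem[Okano and Kurisu(2026)]{OK}
Okano, R. and Kurisu, D. (2026). Functional synthetic control methods for metric space-valued outcomes. arXiv:2601.07539.

\bibitem[Peligrad(1982)]{Pel}
Peligrad, M. (1982). Invariance principles for mixing sequences of random variables. \emph{Annals of Probability}, 10, 968--981.

\bibitem[White(1984)]{White}
White, H. (1984). \emph{Asymptotic Theory for Econometricians}. Academic Press. Revised edition, 2001.

\bibitem[Wied(2026)]{Wied}
Wied, D. (2026). A synthetic control approach to conditional distributional treatment effects. arXiv:2606.09625.

\bibitem[Zhang, Zhang and Zhang(2024)]{ZZZ}
Zhang, L., Zhang, X. and Zhang, X. (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.

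\bibitem[Zhang, Wang and Zhang(2022)]{ZWZ}
Zhang, X., Wang, W. and Zhang, X. (2022). Asymptotic properties of the synthetic control method. arXiv:2211.12095.

\end{thebibliography}

\end{document}
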